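# An exact penalty threshold for inertial primal-dual dynamics with little or no extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial primal-dual dynamics for linearly constrained convex optimization evaluate their coupling terms at extrapolated points. The known convergence conditions bound the extrapolation from below, whatever the size of the penalty in the augmented Lagrangian. We show that the penalty can replace part or all of the extrapolation, and we determine the exact amount needed. Above an explicit threshold, every trajectory converges weakly to a saddle point. Below it, some problem with a Lipschitz gradient has an unbounded trajectory. For constant damping $\alpha$, scaling $\beta$, extrapolation $\delta<1/\alpha$ and penalty $\sigma$, convergence for all problems is equivalent to $\sigma\alpha^2\ge2\beta(1-\alpha\delta)$. For damping $\alpha/t$ with $\alpha>3$, unit scaling, penalty $\sigma t^2$ and no extrapolation, it is equivalent to $\sigma\ge\frac{2(\alpha-2)}{(\alpha-3)(\alpha-1)^2}$. In the latter case the objective error and the constraint violation are then $o(1/t^2)$.

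**Keywords:** inertial primal-dual dynamic, augmented Lagrangian, extrapolation, Lyapunov analysis, convex interpolation

## 1. Introduction

### 1.1. Problem statement

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, $f:\mathcal H_1\to\mathbb R$ a convex $C^1$ function, $A:\mathcal H_1\to\mathcal H_2$ a bounded linear operator and $b\in\mathcal H_2$. The problem
$$\min_x f(x)\quad\text{s.t.}\quad Ax=b\tag{1}$$
has Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$. We assume that the set $\Omega$ of saddle points of $\mathcal L$ is nonempty, and we write $f^*$ for the optimal value. For $t\ge t_0>0$, consider
$$\begin{cases}\ddot x+\alpha(t)\dot x=-\beta(t)\big(\nabla f(x)+A^T(\lambda+\delta(t)\dot\lambda)+\sigma(t)A^T(Ax-b)\big)+\epsilon(t),\\ \ddot\lambda+\alpha(t)\dot\lambda=\beta(t)\big(A(x+\delta(t)\dot x)-b\big).\end{cases}\tag{2}$$
The damping $\alpha(t)>0$, scaling $\beta(t)>0$, extrapolation $\delta(t)\ge0$ and penalty $\sigma(t)\ge0$ are smooth, and $\epsilon$ is a perturbation.

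He, Hu and Fang [9] study (2) with constant $\sigma$, $\alpha(t)=\alpha/t^r$ and $\delta(t)=\delta t^s$. They assume $0\le r\le s\le1$, together with $\alpha\delta>1$ if $r=s<1$, and $(\alpha-1)\delta>1$ if $r=1$ and $\alpha>3$. The size of $\sigma$ enters none of these conditions. This suggests a question:

*Can a larger penalty make up for insufficient extrapolation, and if so, how large must it be?*

The answer is a single formula, (4) below, which covers constant, slowly vanishing and Nesterov damping.

### 1.2. Related works

#### 1.2.1. Inertial dynamical systems with damping and scaling coefficients

Su, Boyd and Candès [14] related the damping $\alpha/t$ to Nesterov's method. Attouch and Cabot [2] treated general damping through the function $\Gamma$ used below. Attouch et al. [1] used time rescaling to pass between constant and vanishing damping.

Attouch and Maingé [4] proved convergence of the heavy ball system, without extrapolation, for a convex gradient plus a cocoercive operator. The saddle operator of the augmented Lagrangian is not cocoercive for any $\sigma$ when $A\ne0$, as one sees by varying $\lambda$ alone.

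#### 1.2.2. Inertial primal-dual dynamics

The extrapolated system originates with Zeng, Lei and Chen [18], and was generalized in [3, 9]. For damping $\alpha/t$ with $\alpha>3$, Boţ and Nguyen [6] obtained $\mathcal O(1/t^2)$ rates and weak convergence. Hulett and Nguyen [10] added time scaling. He et al. [8] recently proved convergence and $o(1/t^2)$ rates in finite dimensions without a Lipschitz gradient.

The results of [6, 8, 10] all require $\delta\ge1/(\alpha-1)$. Their energies use the extrapolation to cancel the coupling terms. We work on the other side of this bound, with an energy that keeps a coupling term. To prove uniqueness of the limit we subtract the energies of two solutions, as in Jang and Ryu [11] and in [8].

#### 1.2.3. Penalty terms and stability criteria

For first-order methods, Yamashita et al. [17] stabilize primal-dual flows by phase lead. Ramirez and Lacoste-Julien [13] identify dual optimism with augmentation, which is the closest precedent for the trade-off studied here. Growing penalties have been combined with primal acceleration, for example in [16]. To our knowledge, no convergence threshold linking penalty and extrapolation was known for (2).

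Our energy is modelled on Popov's criterion [12]. Our counterexample interpolates a prescribed trajectory by a convex function [5, 15]. Goujaud, Taylor and Dieuleveut [7] used this strategy to construct heavy ball cycles.

### 1.3. Organisation

Section 2 proves convergence above the threshold and divergence below it, and then treats the three types of damping. Section 3 concludes. The energy calculation and the technical lemmas are in the Appendix.

## 2. Main results

A solution of (2) is a $C^1$ curve on $[t_0,+\infty)$ with locally absolutely continuous derivative that satisfies (2) almost everywhere. If $\nabla f$ is Lipschitz, each initial condition determines exactly one solution. The convergence theorem does not need this assumption.

Suppose that
$$\Gamma(t)=\int_t^{+\infty}\exp\Big(-\int_t^u\alpha(z)\,dz\Big)du<+\infty .$$
Then $\dot\Gamma=\alpha\Gamma-1$. The time $\tau=\int_{t_0}^t du/\Gamma(u)$ ranges over $[0,+\infty)$, because $-1/\Gamma$ is the logarithmic derivative of $\int_t^{+\infty}\exp(-\int_{t_0}^u\alpha)\,du$. Primes denote derivatives in $\tau$. Put
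$$B=\beta\Gamma^2,\qquad\kappa=\frac{B'}B,\qquad\theta=\frac\delta\Gamma,\qquad\nu=\frac\sigma B,\qquad\tilde\epsilon=\Gamma^2\epsilon .$$
Then (2) becomes
$$\begin{cases}x''+x'=-B\big(\nabla f(x)+A^T(\lambda+\theta\lambda'+\nu B(Ax-b))\big)+\tilde\epsilon,\\ \lambda''+\lambda'=B\big(A(x+\theta x')-b\big).\end{cases}\tag{3}$$

**Assumption (H).** We have $\inf B>0$, and all derivatives of positive order of $\kappa,\theta,\nu$ are integrable in $\tau$. The limits $\kappa_\infty,\theta_\infty,\nu_\infty$, which therefore exist, satisfy $0\le\kappa_\infty\le1$ and $0\le\theta_\infty<1$.

Under (H) these derivatives also tend to zero. The lower bounds on extrapolation recalled in Section 1 correspond to $\theta_\infty\ge1$. The threshold is
$$\nu^*(\kappa,\theta)=\frac{1-\theta}{1-\kappa}\,\max\big\{2\theta,\ 1+(1-\kappa)(1-\theta\kappa)\big\},\qquad\nu^*(1,\theta)=+\infty.\tag{4}$$

We use the abbreviations
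$$c=1-\theta,\quad\ell=1-\kappa,\quad p=1-\theta\kappa-\theta',\quad k=p-\theta,\quad j=ck,\quad\omega=\nu+\theta^2 .$$
Note that $p_\infty>0$. Define, using the limit values of the coefficients,
$$\Delta=\min\{\ell\omega-p+j,\ \ \ell(\omega-j)-p\}.\tag{5}$$
The two entries equal $\ell\nu-2\theta c$ and $\ell\nu-c(1+\ell p)$. Hence $\Delta$ has the sign of $\nu_\infty-\nu^*(\kappa_\infty,\theta_\infty)$.

Introduce the variables
$$y=B(Ax-b),\qquad v=\lambda'-\theta y,\qquad m=\lambda+v,\qquad w=m-cv+\omega y .$$
The dual equation reads $\lambda''+\lambda'=(1-\theta\kappa)y+\theta y'$. Therefore (3) is equivalent to
$$x''+x'=-B(\nabla f(x)+A^Tw)+\tilde\epsilon,\qquad m'=py,\qquad v'=-v+ky,\tag{6}$$
with $\lambda=m-v$.

Fix $(x^*,\lambda^*)\in\Omega$ and a constant $q>0$, and let $g=B(\mathcal L(x,\lambda^*)-f^*)\ge0$. When $\kappa_\infty<1$, define for large $\tau$ the energy functions
$$\mathcal E_0=\tfrac12\|x'\|^2+B(\mathcal L(x,m)-f^*)-c\langle v,y\rangle+\tfrac\omega2\|y\|^2,$$
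$$\mathcal E=\mathcal E_0+\langle x-x^*,x'\rangle+\tfrac12\|x-x^*\|^2+\tfrac{\ell}{2p}\|m-\lambda^*\|^2+\tfrac q2\|v\|^2 .$$
Completing squares gives $\mathcal E=\frac12\|x-x^*+x'\|^2+g+\mathcal S$, where
$$\mathcal S=\tfrac\ell{2p}\big\|m-\lambda^*+\tfrac p\ell y\big\|^2+\tfrac q2\big\|v-\tfrac cq y\big\|^2+\tfrac12\big(\omega-\tfrac p\ell-\tfrac{c^2}q\big)\|y\|^2 .$$
Appendix A.1 shows that
$$\mathcal E'\le-\ell g-\mathcal D+\langle\tilde\epsilon,x-x^*+x'\rangle+\mathcal R,\tag{7}$$
where
$$\mathcal D=(\ell\omega-p+j)\|y\|^2-\big((1+\ell)c+qk\big)\langle v,y\rangle+q\|v\|^2,$$
$$\mathcal R=-c'\langle v,y\rangle+\tfrac{\omega'}2\|y\|^2+\big(\tfrac\ell{2p}\big)'\|m-\lambda^*\|^2 .$$

### 2.1. General coefficients

**Theorem 2.1.** *Assume (H) and $\int_{t_0}^{+\infty}\Gamma(t)\|\epsilon(t)\|dt<+\infty$. Suppose either that $\nu_\infty>\nu^*(\kappa_\infty,\theta_\infty)$, or that $\kappa,\theta,\nu$ are constant and $\nu=\nu^*(\kappa,\theta)$. Then every solution of (2) has the following properties.*

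*(i) $(x(t),\lambda(t))$ converges weakly to a point of $\Omega$.*

*(ii) $|f(x(t))-f^*|+\|Ax(t)-b\|=\mathcal O\big(\frac1{\beta(t)\Gamma(t)^2}\big)$ and $\|\dot x(t)\|+\|\dot\lambda(t)\|=\mathcal O\big(\frac1{\Gamma(t)}\big)$.*

*(iii) If $\nu_\infty>\nu^*(\kappa_\infty,\theta_\infty)$ or $\theta_\infty(1+\kappa_\infty)<1$, then (ii) holds with $o$ in place of $\mathcal O$.*

*(iv) The average $\bar x(t)=\int_{t_0}^t\beta\Gamma x\big/\int_{t_0}^t\beta\Gamma$ satisfies $|f(\bar x(t))-f^*|+\|A\bar x(t)-b\|=\mathcal O\big(1/\int_{t_0}^t\beta\Gamma\big)$.*

*Proof.* The hypotheses give $\kappa_\infty<1$, $\omega_\infty>0$, $\Delta\ge0$ and $\int\|\tilde\epsilon\|d\tau<+\infty$. If $\Delta=0$, then $\kappa,\theta,\nu$ are constant.

**Step 1: energy bounds.** We choose $q$ by replacing all coefficients with their limits. If $k\ne0$, take $q=(1+\ell)c/|k|$. Then
$$\mathcal D=q\|v-\max\{k,0\}y\|^2+\Delta\|y\|^2 .\tag{8}$$
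Moreover, $\Delta\ge0$ and $0<\ell\le1$ give
$$\omega-\frac p\ell\ge|j|>\frac{|j|}{1+\ell}=\frac{c^2}q .$$
If $k=0$ and $\Delta>0$, then $\Delta=\ell\omega-p$. In this case take $q$ large enough that $\mathcal D$ and $\mathcal S$ are positive definite.

Leave aside for the moment the case $k=\Delta=0$. For the actual coefficients and large $\tau$, the form $\mathcal S$ is uniformly positive definite in $(m-\lambda^*,v,y)$, and $\mathcal D\ge0$. If $\Delta>0$, then $\mathcal D$ is uniformly positive definite in $(v,y)$. By (7) and (H),
$$\mathcal E'+\ell g+\mathcal D\le h(\tau)(1+\mathcal E)$$
for an integrable function $h\ge0$. By Gronwall's lemma $\mathcal E$ is bounded. It follows that $\mathcal E$ converges and that $g,\mathcal D$ are integrable. In particular $x-x^*+x'$, $g$, $m$, $v$ and $y$ are bounded.

If $k=\Delta=0$, then $v'=-v$ and $p=\ell\omega$, so $w'=\omega(y'+\ell y)+cv$. We use instead
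$$\widetilde{\mathcal E}=\tfrac12\|x-x^*+x'\|^2+g+\tfrac1{2\omega}\|w-\lambda^*\|^2 .$$
By (A.1) and (A.2),
$$\widetilde{\mathcal E}'\le-\ell g+\tfrac c\omega\langle w-\lambda^*,v\rangle+\langle\tilde\epsilon,x-x^*+x'\rangle .$$
Since $v$ is integrable, $\widetilde{\mathcal E}$ converges and $g$ is integrable. The identity
$$m'=\frac p\omega(w+cv-m)\tag{9}$$
then shows that $m$ is bounded, and hence so is $y$.

In every case, boundedness of $x+x'$ implies boundedness of $x$ and $x'$. Since $\lambda'=v+\theta y$ and $B(f(x)-f^*)=g-\langle\lambda^*,y\rangle$, we obtain (ii).

Integration by parts shows that the primitives of $y=m'/p$ are bounded. Since $B\,d\tau=\beta\Gamma\,dt$, this bounds $A\bar x-b$ as claimed. Jensen's inequality for $\mathcal L(\cdot,\lambda^*)$ and the integrability of $g$ complete the proof of (iv).

**Step 2: $v\to0$.** The function $v$ is Lipschitz. If $\Delta>0$ or $k_\infty\le0$, it is square integrable by Step 1, so it tends to zero.

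If $\Delta=0$ and $k>0$, then (8) gives $v'\in L^2$. Also, $v$ is the derivative of the bounded function $\frac kpm-v$. Thus, for every $T>0$,
$$\|v(\tau)\|\le\frac CT+\Big(T\int_\tau^{+\infty}\|v'\|^2\Big)^{1/2},$$
and again $v\to0$.

**Step 3: proof of (iii).** By convexity and (6), for any $z\in\mathcal H_1$,
$$B(\mathcal L(z,w)-f^*)\ge g+\langle w-\lambda^*,y\rangle+\langle\tilde\epsilon-x''-x',z-x\rangle .$$
Let $\chi\in C_c^\infty((0,1))$ be nonnegative with integral one, and put $\hat w(\tau)=\int\chi(u-\tau)w(u)du$. Multiply the inequality at time $u$ by $\chi(u-\tau)B(\tau)/B(u)$. This weight and its $u$-derivative are uniformly bounded. Integrating in $u$, with an integration by parts in the term containing $x''$, gives
$$B(\tau)\big(\mathcal L(z,\hat w(\tau))-f^*\big)\ge-C\int_\tau^{\tau+1}\big(\|y\|+\|x'\|+\|\tilde\epsilon\|\big),\tag{10}$$
uniformly for $z$ in bounded sets.

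Now assume the hypothesis of (iii), which says that $\Delta>0$ or $k_\infty>0$. Then $\int_\tau^{\tau+1}\|y\|^2\to0$. This follows from Step 1 if $\Delta>0$, and otherwise from $ky=v+v'$ and Step 2. Consequently $\hat w-m\to0$.

By (A.1), (A.3) and the bounds of Step 1,
$$|\mathcal E_0'+2\mathcal E_0|\le C(g+\|y\|+\|\tilde\epsilon\|).$$
The integral of the right side over $[\tau,\tau+1]$ tends to zero, so $\mathcal E_0\to0$. Since $\frac12\|x'\|^2\le\mathcal E_0+C\|y\|$, the right side of (10) tends to zero as well.

Taking $z=x(\tau)$ in (10) gives $B(\mathcal L(x,m)-f^*)\ge-o(1)$. Hence
$$\tfrac12\|x'\|^2+\tfrac\omega2\|y\|^2\le\mathcal E_0+o(1)\to0 .$$
It follows that $\lambda'\to0$ and, by the definition of $\mathcal E_0$, that $B(f(x)-f^*)\to0$. This proves (iii).

**Step 4: weak cluster points.** We claim that $Ax\to b$, $f(x)\to f^*$ and
$$\liminf_{\tau\to+\infty}\mathcal L(z,m(\tau))\ge f^*\qquad\text{for all }z\in\mathcal H_1.\tag{11}$$
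Under the hypothesis of (iii), this follows from Step 3 and $\inf B>0$.

In the remaining case the coefficients are constant and $k\le0$. This forces $\kappa>0$, so $B\to+\infty$ and the first two claims follow from (ii). By (10), $\liminf\mathcal L(z,\hat w)\ge f^*$. Define $\hat m$ in the same way as $\hat w$. Averaging (9), we see that $\Phi=\mathcal L(z,\hat m)-f^*$ satisfies $\Phi'+\frac p\omega\Phi\ge-o(1)$. Thus $\liminf\Phi\ge0$. Since $m$ is Lipschitz and $\chi$ can be supported arbitrarily close to $0$, (11) follows.

As $\lambda-m\to0$, every weak sequential cluster point $(x_1,\lambda_1)$ satisfies $Ax_1=b$ and $f(x_1)\le f^*\le\inf_z\mathcal L(z,\lambda_1)$. It therefore belongs to $\Omega$.

**Step 5: uniqueness.** Let $(x_1,\lambda_1)$ and $(x_2,\lambda_2)$ be two such points, and recall that $\Omega$ is a product set.

Subtracting the energies based at $(x_1,\lambda_1)$ and $(x_2,\lambda_1)$ shows that $\langle x+x',x_1-x_2\rangle$ converges. Hence $\langle x,x_1-x_2\rangle$ converges, which forces $x_1=x_2$.

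Subtracting the energies based at $(x_1,\lambda_1)$ and $(x_1,\lambda_2)$ shows that $\langle m,\lambda_1-\lambda_2\rangle$ converges. For $\widetilde{\mathcal E}$ the same holds with $m-cv$ in place of $m$. Since $v\to0$, we get $\lambda_1=\lambda_2$. The trajectory is bounded, so (i) follows. ∎

**Remark 2.1.** For constant coefficients, the transfer function from $y$ to $w$ in (6) is $T(z)=\omega+p/z-j/(z+1)$, and
$$\Delta=\inf_{\xi>0}\operatorname{Re}\big[(\ell-i\xi)T(i\xi)\big].$$
Thus $\Delta\ge0$ is a Popov condition, and the two branches of (4) come from high and low frequencies. In general such conditions are only sufficient. The next theorem shows that this one is sharp.

**Theorem 2.2.** *Assume (H) and $\nu_\infty<\nu^*(\kappa_\infty,\theta_\infty)$. Then there are separable Hilbert spaces, a problem (1) with $\nabla f$ Lipschitz and $\Omega\ne\emptyset$, and a solution of (2) with $\epsilon=0$ such that*
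$$\|x(t)\|\to+\infty,\qquad\|\lambda(t)\|\to+\infty,\qquad\beta(t)\Gamma(t)^2\|Ax(t)-b\|\to+\infty .$$

*Proof.* We prescribe a travelling wave, read off from (6) the gradients it requires, and show that they come from a convex function.

**Step 1: the profile.** Apply Lemma A.2 to the limit coefficients, obtaining $L,a,\gamma,\zeta,M,Y,W$. Let $(\cdot,\cdot)_\rho$ be the inner product of $L^2(\mathbb R,e^{-2\rho z}dz)$, extended to pairs of functions. For $\rho,\eta\ge0$ put
$$X(z)=\big(aM(z),\ \eta e^{-\kappa_\infty z}Y(z)\big),$$
$$\widetilde F(h)=\gamma\big(e^{(2\rho-\kappa_\infty)h}-1\big)+\big(X''+X',X(\cdot+h)-X\big)_\rho+\big(W,e^{-\kappa_\infty h}Y(\cdot+h)-Y\big)_\rho,$$
$$\widetilde F_\infty=-\gamma-(X''+X',X)_\rho-(W,Y)_\rho .$$
Both $\widetilde F\in C^2[-L,L]$ and $\widetilde F_\infty$ depend continuously on $(\rho,\eta,a)$. At $\rho=\eta=0$ they equal the $F$ and $F_\infty$ of the lemma. Moreover, $\widetilde F'(0)$ is affine in $a^2$, with slope tending to $\int Y^2>0$ as $\rho\to0$.

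We can therefore fix small $\rho,\eta>0$ with $2\rho\ne\kappa_\infty$, and adjust $a$ slightly so that $\widetilde F'(0)=0$. Then $\widetilde F$ has property $(*)$ of Appendix A.2, and $\widetilde F_\infty>0$.

**Step 2: the trajectory.** Choose $\tau_0$ such that $p>0$ on $[\tau_0,+\infty)$. Set
$$\mathcal H_2=L^2((\tau_0,+\infty),e^{2\rho\xi}d\xi),\qquad\mathcal H_1=\mathcal H_2^2,\qquad A(x_1,x_2)(\xi)=\frac{x_2(\xi)}{\eta B(\xi)},\qquad b=0 .$$
The operator $A$ is bounded because $\inf B>0$. For $\tau\ge\tau_0$, define the following functions of $\xi$:
$$m(\tau)=p_\infty M(\tau-\xi),\qquad y(\tau)=\frac{p_\infty}{p(\tau)}Y(\tau-\xi),\qquad v(\tau)=\int_{\tau_0}^\tau e^{u-\tau}k(u)y(u)\,du,$$
$$x(\tau)=\Big(aM(\tau-\xi),\ \eta\frac{B(\xi)}{B(\tau)}\,y(\tau)\Big).$$
Then $y=BAx$, and the last two equations of (6) hold. Put $w=m-cv+\omega y$. The first equation holds precisely when $\nabla f(x(\tau))=G(\tau)$, where
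$$G=-\frac{x''+x'}B-A^Tw .$$

Substitute $\xi=\tau-z$, extending by zero where $\xi\le\tau_0$. This turns inner products into $e^{2\rho\tau}(\cdot,\cdot)_\rho$. By (H), as $\tau\to+\infty$, the functions $x,y,v,w$ at time $\tau+h$ tend respectively to
$$X(z+h),\qquad Y(z+h),\qquad k_\infty\zeta'(z+h),\qquad W(z+h).$$
Likewise, $B(\tau)A^Tw(\tau+h)$ tends to $(0,\eta^{-1}e^{\kappa_\infty z}W(z+h))$.

These limits hold in $L^2(e^{-2\rho z}dz)$, uniformly for $|h|\le L$, and also for each $h$-derivative. Indeed, the convergence is locally uniform in $z$, and the tails are controlled as follows:

- all the functions vanish for $z<-L$, and $x,y,m$ vanish for $z>2L$;
- $v,w$ and their $h$-derivatives are $\mathcal O(e^{-z})$;
- $B(\tau)/B(\tau-z)\le Ce^{(1+\rho/2)z}$, because $\kappa_\infty\le1$.

Let $N(\tau)=e^{2\rho\tau}/B(\tau)$. For large $\tau$ we obtain
$$\|G\|^2+\|G'\|^2\le Ce^{2\rho\tau}/B^2\le C_1N.\tag{12}$$
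Since $\widetilde F'(0)=0$, we also have $\langle G,x'\rangle/N\to\gamma(2\rho-\kappa_\infty)$.

Let $\varphi$ be a primitive of $\langle G,x'\rangle$, chosen to vanish at $+\infty$ if $2\rho<\kappa_\infty$. Since $N'/N\to2\rho-\kappa_\infty\ne0$, l'Hôpital's rule and the limits above give
$$\frac\varphi N\to\gamma>0,\qquad\frac{\langle G,x\rangle-\varphi}N\to\widetilde F_\infty>0.\tag{13}$$

**Step 3: interpolation.** Put $D(u,\tau)=\varphi(u)-\varphi(\tau)-\langle G(\tau),x(u)-x(\tau)\rangle$. We claim that, for some $c_0>0$ and $\tau_1$,
$$D(u,\tau)\ge c_0\|G(u)-G(\tau)\|^2\qquad(u,\tau\ge\tau_1).\tag{14}$$

*Case $|u-\tau|\le L$.* By Step 2, $D(\tau+h,\tau)/N(\tau)\to\widetilde F(h)$ uniformly for $|h|\le L$. Its first two $h$-derivatives are inner products of $G,G',x',x''$, so they converge uniformly too. Each of these functions vanishes at $h=0$ together with its first derivative. Property $(*)$ therefore gives $D(\tau+h,\tau)\ge c_1N(\tau)h^2$ for large $\tau$. The ratio $N(\tau+h)/N(\tau)$ is bounded, so (14) follows from the bound on $G'$ in (12).

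*Case $|u-\tau|\ge L$.* The supports of $x(u)$ and $(x''+x')(\tau)$ are disjoint, so
$$D(u,\tau)=\varphi(u)+\big(\langle G(\tau),x(\tau)\rangle-\varphi(\tau)\big)+\frac{\langle w(\tau),y(u)\rangle}{B(u)} .$$
The last term vanishes if $u\ge\tau+L$. If $u\le\tau-L$, then on the support of $y(u)$,
$$|w(\tau)(\xi)|=|c(\tau)v(\tau)(\xi)|\le C|v(\xi+L)(\xi)| .$$
As $\xi\to+\infty$, the right side tends to $C|k_\infty\zeta'(L)|=0$. So the last term is $o(N(u))$, uniformly in $\tau$. By (13), $D(u,\tau)\ge c_2(N(u)+N(\tau))$ for large $u,\tau$, and (12) gives (14).

By (12) and (13), the inequalities of Lemma A.1 remain valid, with a smaller constant, when $(0,0,0)$ is added to the triples $(x(\tau),\varphi(\tau),G(\tau))$, $\tau\ge\tau_1$. Hence there is a convex $f$ with Lipschitz gradient such that $\nabla f(0)=0$ and $\nabla f(x(\tau))=G(\tau)$.

Thus $(0,0)\in\Omega$, and $(x,m-v)$ solves (3) on $[\tau_1,+\infty)$. This solution extends backwards to $\tau=0$ because $\nabla f$ is Lipschitz. By Step 2, the norms of $x,\lambda,y$, divided by $e^{\rho\tau}$, tend to the weighted norms of $X$, $p_\infty\zeta+\theta_\infty\zeta'$ and $Y$. All three are positive. ∎

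We call (2) *universally convergent* if conclusion (i) of Theorem 2.1 holds for every problem (1), every $\epsilon$ with $\int\Gamma\|\epsilon\|dt<+\infty$, and every solution. In the following three subsections, $\alpha,\beta>0$ and $\delta,\sigma,\mu\ge0$ are constants.

### 2.2. Case $r=0$

**Corollary 2.1.** *Let $\alpha(t)=\alpha$, $\delta(t)=\delta<1/\alpha$, $\beta(t)=\beta e^{\mu t}$ and $\sigma(t)=\sigma e^{\mu t}$, with $\mu\le\alpha$. Then (2) is universally convergent if and only if*
$$\sigma\alpha^2\ge\beta\,\nu^*(\mu/\alpha,\alpha\delta).$$
*In that case $|f(x(t))-f^*|+\|Ax(t)-b\|=\mathcal O(e^{-\mu t})$. For $\mu=0$ the condition reads*
$$\alpha\delta+\frac{\sigma\alpha^2}{2\beta}\ge1,\tag{15}$$
*and it gives the rate $\mathcal O(1/t)$ for the time average of $x$.*

*Proof.* Here $\Gamma=1/\alpha$, and $\kappa=\mu/\alpha$, $\theta=\alpha\delta$, $\nu=\sigma\alpha^2/\beta$ are constant. Apply Theorems 2.1 and 2.2. ∎

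**Remark 2.2.** For $\mu=0$ this is the system of [9] with $r=s=0$ and constant scaling, and (15) replaces the condition $\alpha\delta>1$. In particular, plain heavy ball descent-ascent on the augmented Lagrangian is universally convergent exactly when $\sigma\alpha^2\ge2\beta$.

The necessity of (15) is already visible in dimension one. For $f=0$ and a small scalar $A=a$, the characteristic equation
$$(z^2+\alpha z)^2+a^2\beta\sigma(z^2+\alpha z)+a^2\beta^2(1+\delta z)^2=0$$
has the roots
$$z=\pm\frac{ia\beta}\alpha-\frac{a^2\beta^2}{\alpha^3}\Big(\alpha\delta+\frac{\sigma\alpha^2}{2\beta}-1\Big)+\mathcal O(a^3).$$

### 2.3. Case $r\in(0,1)$, $s\in[0,r]$

**Corollary 2.2.** *Let $\alpha(t)=\alpha/t^r$, $\delta(t)=\delta t^s$, $\beta(t)=\beta t^\mu$ and $\sigma(t)=\sigma t^n$, with $0\le n\le\mu+2r$. Put $\theta_\infty=0$ if $s<r$. If $s=r$, put $\theta_\infty=\alpha\delta$ and assume $\alpha\delta<1$.*

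*(i) If $n=\mu+2r$ and $\sigma\alpha^2>2\beta(1-\theta_\infty)$, then (2) is universally convergent. The objective error and constraint violation are $o(t^{-\mu-2r})$ at $x(t)$ and $\mathcal O(t^{-\mu-r-1})$ at $\bar x(t)$.*

*(ii) If $n<\mu+2r$ or $\sigma\alpha^2<2\beta(1-\theta_\infty)$, then the conclusion of Theorem 2.2 holds.*

*Proof.* By Lemma A.3, (H) holds with $\kappa_\infty=0$ and $\Gamma(t)\sim t^r/\alpha$. Thus $\nu_\infty=\sigma\alpha^2/\beta$ if $n=\mu+2r$, and $\nu_\infty=0$ otherwise. Since $\nu^*(0,\theta)=2(1-\theta)$, Theorems 2.1 and 2.2 give the result. ∎

**Remark 2.3.** Taking $n=0$ explains the restrictions in [9]. With slowly vanishing damping and power scaling, no constant penalty permits $s<r$, or $s=r$ with $\alpha\delta<1$. The least order of penalty that permits them is $t^{2r}\beta(t)$.

### 2.4. Case $r=s=1$

**Corollary 2.3.** *Let $\alpha(t)=\alpha/t$, $\delta(t)=\delta t$, $\beta(t)=\beta t^\mu$ and $\sigma(t)=\sigma t^{\mu+2}$, with $\alpha\ge\mu+3$ and $\delta<1/(\alpha-1)$. Then (2) is universally convergent if and only if*
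$$\sigma(\alpha-1)^2\ge\beta\,\nu^*\Big(\frac{\mu+2}{\alpha-1},(\alpha-1)\delta\Big).\tag{16}$$
*Condition (16) is also necessary and sufficient for the estimate*
$$|f(x(t))-f^*|+\|Ax(t)-b\|=\mathcal O(t^{-\mu-2})$$
*to hold for all problems and all solutions with $\int t\|\epsilon(t)\|dt<+\infty$. Under (16), the rate is $o(t^{-\mu-2})$ if the inequality is strict or if $\delta<1/(\alpha+\mu+1)$.*

*Proof.* Here $\Gamma=t/(\alpha-1)$, and $\kappa=\frac{\mu+2}{\alpha-1}$, $\theta=(\alpha-1)\delta$, $\nu=\sigma(\alpha-1)^2/\beta$ are constant. Apply Theorems 2.1 and 2.2. ∎

**Remark 2.4.** For $\delta=\mu=0$, $\beta=1$ and $\epsilon=0$, the system is
$$\ddot x+\frac\alpha t\dot x=-\nabla f(x)-A^T\lambda-\sigma t^2A^T(Ax-b),\qquad\ddot\lambda+\frac\alpha t\dot\lambda=Ax-b .$$
For $\alpha>3$, it converges with rate $o(1/t^2)$ on all problems exactly when
$$\sigma\ge\frac{2(\alpha-2)}{(\alpha-3)(\alpha-1)^2}.$$
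The rates obtained in [8] are therefore attainable in Hilbert spaces without extrapolation. For $\alpha=3$, no value of $\sigma$ suffices.

In the convergent range $\sigma t^2(Ax(t)-b)\to0$, so in the limit the multiplier alone enforces the constraint. The identity $\omega=\nu+\theta^2$ shows that extrapolation $\delta t$ already contains an implicit penalty of the same order $t^2$.

### 2.5. Summary of results

Table 1 lists the results for $\beta(t)\equiv1$ and $\delta(t)\equiv0$. Below the critical value, some problem has an unbounded trajectory.

**Table 1.** The penalty needed to remove extrapolation.

| $\alpha(t)$ | $\sigma(t)$ | Critical $\sigma$ | At the critical value | Objective error and constraint violation |
|---|---|---|---|---|
| $\alpha$ | $\sigma$ | $2/\alpha^2$ | convergent | $o(1)$; ergodic $\mathcal O(1/t)$ |
| $\alpha/t^r$, $0<r<1$ | $\sigma t^{2r}$ | $2/\alpha^2$ | not decided here | $o(t^{-2r})$; ergodic $\mathcal O(t^{-1-r})$ |
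| $\alpha/t$, $\alpha>3$ | $\sigma t^2$ | $\frac{2(\alpha-2)}{(\alpha-3)(\alpha-1)^2}$ | convergent | $o(t^{-2})$ |
| $3/t$ | $\sigma t^2$ | $+\infty$ | not applicable | $\mathcal O(t^{-2})$ can fail |

## 3. Conclusion

The lower bounds on extrapolation in the theory of (2) can be exchanged for a lower bound on the penalty, and (4) gives the exact exchange. Three questions remain open here. We have not settled the equality case for nonconstant $\kappa,\theta,\nu$. The example of Theorem 2.2 is infinite-dimensional, so a smaller penalty may suffice in finite dimensions when $B$ is unbounded. Finally, it would be useful to find discretizations that preserve the threshold.

## Appendix A. Some auxiliary results

### A.1. Differentiating the energy function

Use (6), the identity $BAx'=y'-\kappa y$, and the convexity inequality $B\langle\nabla f(x)+A^T\lambda^*,x-x^*\rangle\ge g$. They give, almost everywhere,
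$$\big(\tfrac12\|x'\|^2+g\big)'=-\|x'\|^2+\kappa g-\langle w-\lambda^*,y'-\kappa y\rangle+\langle\tilde\epsilon,x'\rangle,\tag{A.1}$$
$$\big(\langle x-x^*,x'\rangle+\tfrac12\|x-x^*\|^2\big)'\le\|x'\|^2-g-\langle w-\lambda^*,y\rangle+\langle\tilde\epsilon,x-x^*\rangle,\tag{A.2}$$
$$\big(\langle m-\lambda^*-cv,y\rangle+\tfrac\omega2\|y\|^2\big)'=\langle w-\lambda^*,y'\rangle+\big(p-j+\tfrac{\omega'}2\big)\|y\|^2+(c-c')\langle v,y\rangle,\tag{A.3}$$
$$\big(\tfrac\ell{2p}\|m-\lambda^*\|^2+\tfrac q2\|v\|^2\big)'=\ell\langle m-\lambda^*,y\rangle-q\|v\|^2+qk\langle v,y\rangle+\big(\tfrac\ell{2p}\big)'\|m-\lambda^*\|^2.\tag{A.4}$$
The left sides of (A.1) and (A.3) add up to $\mathcal E_0'$, and all four add up to $\mathcal E'$. In both sums the terms containing $y'$ cancel. Substituting $w-m=-cv+\omega y$ in the second sum gives (7).

### A.2. Technical lemmas

**Lemma A.1** (Azagra and Mudarra [5]; see [15] for finite families). *Let $(x_i,\varphi_i,G_i)\in\mathcal H\times\mathbb R\times\mathcal H$ be an arbitrary family, where $\mathcal H$ is a Hilbert space. Suppose that for some $c_0>0$ and all indices $i,n$,*
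$$\varphi_n-\varphi_i-\langle G_i,x_n-x_i\rangle\ge c_0\|G_n-G_i\|^2 .$$
*Then there is a convex $f:\mathcal H\to\mathbb R$ with Lipschitz gradient such that $f(x_i)=\varphi_i$ and $\nabla f(x_i)=G_i$ for all $i$.*

We say that $F\in C^2[-L,L]$ has **property $(*)$** if
$$F(0)=F'(0)=0,\qquad F''(0)>0,\qquad F(h)>0\quad(h\ne0).$$
Suppose that $F$ has $(*)$. Then every $F_1$ sufficiently close to $F$ in $C^2$, with $F_1(0)=F_1'(0)=0$, also has $(*)$. All such $F_1$ satisfy $F_1(h)\ge c_1h^2$ with a common $c_1>0$.

**Lemma A.2.** *Let $\kappa\in[0,1]$, $\theta\in[0,1)$ and $\nu\ge0$ be constants with $\Delta<0$. There exist $L,a,\gamma>0$ and a nonzero $\zeta\in C_c^\infty((0,L))$ with the following properties. Put*
$$M=\zeta+\zeta',\qquad Y=M',\qquad W=pM-j\zeta'+\omega Y .$$
*Then the function*
$$F(h)=\gamma(e^{-\kappa h}-1)+a^2\!\int(Y'+Y)\big(M(\cdot+h)-M\big)+\int W\big(e^{-\kappa h}Y(\cdot+h)-Y\big)$$
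*has property $(*)$ on $[-L,L]$, and*
$$F_\infty:=-\gamma-a^2\int(Y'+Y)M-\int WY>0 .$$

*Proof.* Take a nonnegative $\psi\in C_c^\infty((0,1))$ that is symmetric about $1/2$ and nonincreasing on $[1/2,1)$, with $\|\psi'\|_2=1$. Its autocorrelation $\Psi(z)=\int\psi\,\psi(\cdot+z)$ is even and nonincreasing on $[0,+\infty)$. This follows by writing $\psi$ as a superposition of indicators of concentric intervals.

Let $K_1=-\Psi''$ and $K_2=-K_1''/\|\psi''\|_2^2$. These are the normalized autocorrelations of $\psi'$ and $\psi''$. Their second derivatives at $0$ are negative, and the Cauchy–Schwarz inequality gives $K_i(z)<1$ for $z\ne0$. Hence $1-K_1$ and $1-K_2$ have $(*)$ on $[-1,1]$.

Let $\zeta$ be the positive multiple of $\psi(\cdot/L)$ for which $\int Y^2=1$. The autocorrelation of $\zeta'$ is
$$J(h)=J_0K_1(h/L),\qquad J_0=\frac{L^2}{L^2+\|\psi''\|_2^2},$$
and that of $Y$ is $K=J-J''$. Put $I(h)=\int_0^hK$. Integration by parts gives
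$$\int Y'M(\cdot+h)=-K,\qquad\int YM(\cdot+h)=I=-\int MY(\cdot+h),\qquad\int\zeta'Y(\cdot+h)=J+J' .$$
Therefore
$$F=a^2(1-K+I)+e^{-\kappa h}(\gamma+Q)-\gamma-Q(0),\qquad Q=\omega K-pI-j(J+J'),\tag{A.5}$$
and $F_\infty=a^2-\gamma-Q(0)$. We make $F'(0)=0$ by choosing
$$a^2=\kappa(\gamma+\omega-jJ_0)+p-j(1-J_0).$$
This number will be positive in each case below. With this choice,
$$F_\infty=p-j(1-J_0)-\ell(\gamma+\omega-jJ_0).$$
By (5), at least one of the following two cases occurs.

**Case $\ell\omega-p+j<0$.** Fix $\gamma>0$ with $p-j-\ell(\gamma+\omega)>0$, and let $L\to0$. Then $J_0=\mathcal O(L^2)$, the limit of $F_\infty$ is positive, and $a^2\to a_0^2>\gamma+\omega$. By (A.5),
$$F(Lz)\to(a_0^2-\omega)(1-K_2(z))\quad\text{in }C^2[-1,1].$$
Hence every sufficiently small $L$ works.

**Case $\ell p_0<p$, where $p_0=\omega-j$.** Choose $\gamma>0$ such that $\gamma_0=\gamma+p_0>0$ and $\ell\gamma_0<p$. As $L\to+\infty$,
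$$a^2=\kappa\gamma_0+p+\mathcal O(L^{-2}),\qquad F_\infty\to p-\ell\gamma_0>0 .$$
Put $P(h)=\int_0^hJ=-J_0L\Psi'(h/L)$, so that $hP(h)\ge0$. Since $I=P-J'$, (A.5) becomes
$$\begin{aligned}F={}&F_\infty+\gamma e^{-\kappa h}+(a^2-pe^{-\kappa h})P-(a^2-p_0e^{-\kappa h})J\\&+a^2(J''-J')+e^{-\kappa h}\big((p-j)J'-\omega J''\big).\end{aligned}\tag{A.6}$$
If $\kappa=0$, then $p>p_0$ and $F(Lz)\to(p-p_0)(1-K_1(z))$ in $C^2[-1,1]$. So every large $L$ works.

Now let $\kappa>0$. On each fixed interval $[-T,T]$ we have $J\to1$ and $P\to h$ with all derivatives. Thus $F$ converges there in $C^2$ to
$$\gamma_0(e^{-\kappa h}-1+\kappa h)+ph(1-e^{-\kappa h}),$$
which has $(*)$. It remains to find a fixed $T$ such that $F>0$ on $T\le|h|\le L$ for all large $L$.

For large $|h|$, uniformly in large $L$, the number $a^2-pe^{-\kappa h}$ has the sign of $h$ and modulus at least $c_1(1+e^{-\kappa h})$. Hence (A.6) gives
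$$\frac{F(h)}{1+e^{-\kappa h}}\ge2c_0+c_1|P(h)|-C|J(h)|-\mathcal O(1/L)\qquad(|h|\ge T_0),$$
with positive constants $c_0,c_1,C,T_0$ independent of $L$. Take $T=\max\{T_0,2C/c_1\}$, and choose $z_0>0$ such that $K_1\ge1/2$ on $[-z_0,z_0]$.

If $T\le|h|\le z_0L$, then $c_1|P|\ge c_1J_0T/2\ge C|J|$.

For the remaining $h$, consider the compact set $Z=\{z:z_0\le|z|\le1,\ C|K_1(z)|\ge c_0\}$. A zero $z\ne0$ of $\Psi'$ is a local extremum of $\Psi'$, so $K_1(z)=0$ there. Thus $|\Psi'|$ is bounded away from zero on $Z$. For large $L$ it follows that $c_1|P|\ge C|J|$ when $h/L\in Z$. When $h/L\notin Z$, we have $C|J|\le c_0$.

In all cases $F(h)>0$ for large $L$. ∎

**Lemma A.3.** *The coefficients of Corollary 2.2 satisfy (H), with $\kappa_\infty=0$ and $\Gamma(t)\sim t^r/\alpha$.*

*Proof.* Let $S=\alpha t^{1-r}/(1-r)$. A substitution gives
$$\alpha(t)\Gamma(t)=\int_0^{+\infty}e^{-z}(1+z/S)^{r/(1-r)}dz=\vartheta(1/S),$$
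where $\vartheta$ is smooth and positive on $[0,+\infty)$, and $\vartheta(0)=1$. Hence $d/d\tau=\vartheta(1/S)\,d/dS$.

Let $\mathcal C_a$ be the class of functions $S^{-a}u(1/S)$ with $u$ smooth on $[0,+\infty)$. Differentiation in $\tau$ maps $\mathcal C_a$ into $\mathcal C_{a+1}$, and $\mathcal C_0$ into $\mathcal C_2$. Members of $\mathcal C_a$ with $a>1$ are integrable in $\tau$. Finally, $B\to+\infty$, $\kappa\in\mathcal C_1$, and each of $\theta,\nu$ lies in some $\mathcal C_a$ with $a\ge0$. ∎

## References

[1] H. Attouch, R. I. Boţ, D. A. Hulett, D.-K. Nguyen, Recovering Nesterov accelerated dynamics from Heavy Ball dynamics via time rescaling, preprint, 2025.

[2] H. Attouch, A. Cabot, Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity, J. Differential Equations 263 (2017).

[3] H. Attouch, Z. Chbani, J. Fadili, H. Riahi, Fast convergence of dynamical ADMM via time scaling of damped inertial dynamics, J. Optim. Theory Appl. 193 (2022).

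[4] H. Attouch, P.-E. Maingé, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, ESAIM Control Optim. Calc. Var. 17 (2011).

[5] D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl. 446 (2017).

[6] R. I. Boţ, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, J. Differential Equations 303 (2021).

[7] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[8] X. He, N.-J. Huang, Y.-B. Xiao, Y.-P. Fang, Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption, arXiv:2605.18236.

[9] X. He, R. Hu, Y.-P. Fang, Perturbed inertial primal-dual dynamics with damping and scaling terms for linearly constrained convex optimization problems, arXiv:2106.13702.

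[10] D. A. Hulett, D.-K. Nguyen, Time rescaling of a primal-dual dynamical system with asymptotically vanishing damping, arXiv:2209.06438.

[11] U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, preprint, 2025.

[12] V. M. Popov, Absolute stability of nonlinear systems of automatic control, Autom. Remote Control 22 (1961).

[13] J. Ramirez, S. Lacoste-Julien, Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise, arXiv:2509.22500.

[14] W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).

[15] A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).

[16] Q. Tran-Dinh, Proximal alternating penalty algorithms for nonsmooth constrained convex optimization, Comput. Optim. Appl. 72 (2019).

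[17] S. Yamashita, T. Hatanaka, J. Yamauchi, M. Fujita, Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions, arXiv:1811.08640.

[18] X. Zeng, J. Lei, J. Chen, Dynamical primal-dual Nesterov accelerated method and its application to network optimization, IEEE Trans. Automat. Control 68 (2023).
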